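# The Entropy Cost of Combining Terminal and Running Constraints for Lévy-Itô Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a time-homogeneous Lévy-Itô process on $[0,1]$, we compare the minimal relative entropy needed to perturb terminal and running costs jointly with that needed to perturb them separately. For $n$-dimensional Brownian motion and infinitesimal perturbations, the worst ratio over all finite families of bounded constraints is $\sqrt n+O(1)$. For any Lévy process the ratio is at most $240\max\{1,\sup_{t\le1}t\sqrt{I(t)}\}$, where $I(t)$ is the Fisher information of $X_t$ about $t$. If this supremum is finite and the process is not deterministic, then the ratio for $N$ independent copies has exact order $\sqrt N$. The ratio is finite for uniformly elliptic diffusions with $C_b^\infty$ coefficients, and infinite for a compensated Poisson process. Finally, we give a Value-at-Risk constraint and a barrier-time constraint on Brownian motion, both of fixed size, that cost $O(1)$ each and order $\sqrt n$ together, and we find the leading constant.

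**Keywords:** relative entropy, Lévy-Itô processes, reverse sensitivity, maximal correlation, Fisher information.

## 1. Introduction

A modeller who distrusts a reference measure $\mathbb P$ may prescribe new values for some expectations, and adopt the measure that attains them at the least Kullback-Leibler (KL) divergence from $\mathbb P$. Jaimungal, Pesenti and Sánchez-Betancourt [7] solve this problem for Lévy-Itô processes with constraints on terminal costs $f(X_T)$ and running costs $\int_0^Tg(X_s)\,ds$. For a fixed family of constraints, they show that small perturbations are governed by the inverse of the covariance matrix of the costs. A running cost may, however, nearly coincide with a terminal cost, and then two cheap perturbations become expensive together. We ask how far their result can be made uniform in the constraints. Specifically, we study the least $R$ such that, for infinitesimal perturbations of any number of bounded costs,

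$$\text{joint divergence}\le R\,\big(\text{divergence for the terminal constraints}+\text{divergence for the running constraints}\big).$$

If $g$ could depend on time, it could concentrate near $T$ and $R$ would be infinite. Since $g$ sees only the state, what matters is how well the state reveals the time. We bound $R$ under two gradient estimates on the semigroup (Theorem 2.5). For Lévy processes these reduce to a bound on the Fisher information of $X_t$ about $t$ (Corollary 2.6). A lower bound for independent copies shows that the resulting order cannot be improved (Theorem 2.7). We do not claim that the Fisher information condition is necessary.

We then treat examples. For standard Brownian motion in $\mathbb R^n$ we prove $\sqrt n-1\le R\le\sqrt n+20$ (Theorem 3.3). In particular, the largest correlation between a terminal and a running cost is $1-n^{-1/2}+O(n^{-1})$. For variance gamma processes, by contrast, our bound is free of the dimension. The loss of order $\sqrt n$ also occurs for perturbations of fixed size, with one Value-at-Risk (VaR) constraint and one barrier-time constraint, the two types used in the numerical example of [7] (Theorem 4.1).

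Entropy minimisation under linear constraints is treated in general by Csiszár [4]. Small divergences are studied in [11], and static risk measure constraints in [12]. Article [9] stresses compound Poisson processes at fixed dates, without running costs.

Our question is also related to maximal correlation. Article [5] computes it for partial sums, [3] for the two components of a Lévy process, and [6] treats sums in which each variable is transformed by its own function. Closest to our setting is [2], which computes the correlation of one terminal and one running cost, namely geometric Brownian motion and its time average. We know of no earlier bound that is uniform over both $f$ and $g$. Our tools are classical: gradient estimates of Bakry-Émery type [1], the dilation proof of Hardy's inequality, Malliavin integration by parts [10], and the Fock space form of the Wiener chaos [8].

Section 2 states the problem and proves the general bounds. Section 3 contains the examples, and Section 4 treats perturbations of fixed size.

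## 2. Optimisation Problem and Bounds on its Value

### 2.1. Model Setup and Optimisation Problem

We rescale time so that $T=1$. The $\mathbb R^n$-valued process $X$ starts at $x_0$ and solves

$$dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t+\int\gamma(X_{t^-},z)\,\tilde\mu(dt,dz).$$

Here $W$ is an $m$-dimensional Brownian motion, $\tilde\mu$ is a compensated Poisson random measure with intensity $\nu(dz)\,dt$, and the coefficients satisfy the usual Lipschitz and linear growth conditions. We also allow $X$ to be any Lévy process, with $\gamma(x,z)=z$ and the large jumps uncompensated.

We write $P_t$ for the semigroup, $\mathcal L$ for the generator, $\mathbb V$ for the $\mathbb P$-variance, and $C_b^\infty$ for the functions that are bounded together with all their derivatives. Set

$$D\varphi(x):=\big(\sigma(x)^\intercal\nabla\varphi(x),\ \varphi(x+\gamma(x,\cdot))-\varphi(x)\big)\in\mathbb R^m\oplus L^2(\nu),$$

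so that $|D\varphi|^2=\mathcal L(\varphi^2)-2\varphi\mathcal L\varphi$. The following standing assumption holds for all Lévy processes and for diffusions with $C_b^\infty$ coefficients.

**Assumption 2.1.** The operators $\mathcal L$ and $P_t$ map $C_b^\infty$ into itself. For $\varphi\in C_b^\infty$, the map $t\mapsto P_t\varphi$ is continuously differentiable in every $C_b^k$ norm, with derivative $\mathcal LP_t\varphi$.

We consider the small perturbation problem of [7, Section 4].

**Optimisation 2.2.** For a bounded random vector $\mathfrak f$ and a direction $\delta$, find

$$\mathcal E(\mathfrak f;\delta):=\lim_{\varepsilon\to0}\varepsilon^{-2}\inf\big\{D_{KL}(\mathbb Q\,\|\,\mathbb P):\ \mathbb E^{\mathbb Q}[\mathfrak f]=\mathbb E[\mathfrak f]+\varepsilon\delta\big\}.$$

**Definition 2.3.** A *terminal cost* is a square integrable variable $F=f(X_1)$. A *running cost* is a variable $A=\int_0^1g(X_s)\,ds$ for which $\int_0^1|g(X_s)|\,ds$ is square integrable. Let $\rho$ be the supremum of $\operatorname{Corr}(F,A)$ over non-constant $F$ and $A$, which we assume to exist. Put

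$$\kappa:=\frac1{1-\rho^2},\qquad R:=\frac1{1-\rho}.$$

Note that $2\kappa-1\le R\le2\kappa$. Minimising over scalar multiples shows that $\kappa$ is the best constant in each of the inequalities

$$\mathbb V(F)\le\kappa\,\mathbb V(F+A),\qquad\mathbb V(A)\le\kappa\,\mathbb V(F+A).\tag{1}$$

It suffices to test these on trigonometric polynomials $f,g$. Indeed, truncation reduces to bounded $f,g$, and trigonometric polynomials are dense in $L^2$ of the law of $X_1$ and of the expected occupation measure.

The next result identifies $R$ with the ratio in the introduction. It also identifies $\kappa$ as the price of holding terminal expectations fixed.

**Proposition 2.4 (Joint and Separate Divergences).** *If $\rho<1$, then for all finite vectors $\boldsymbol F$ and $\boldsymbol A$ of bounded terminal and running costs,*

$$\mathcal E\big((\boldsymbol F,\boldsymbol A);(\delta_1,\delta_2)\big)\le R\,\big(\mathcal E(\boldsymbol F;\delta_1)+\mathcal E(\boldsymbol A;\delta_2)\big),\qquad\mathcal E\big((\boldsymbol F,\boldsymbol A);(0,\delta_2)\big)\le\kappa\,\mathcal E(\boldsymbol A;\delta_2).$$

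*Neither constant can be lowered, even with one constraint of each kind. If $\rho=1$, then no finite constants suffice.*

*Proof.* Let $C$ be the covariance matrix of $\mathfrak f$. We first show that

$$\mathcal E(\mathfrak f;\delta)=\sup_\eta\big\{\eta\cdot\delta-\tfrac12\mathbb V(\eta\cdot\mathfrak f)\big\}.\tag{2}$$

If $\delta$ is outside the range of $C$, then some $\eta\cdot\mathfrak f$ is constant while $\eta\cdot\delta\ne0$, and both sides are infinite. Otherwise we restrict to that range and take $C$ invertible. Let $\Psi$ be the cumulant generating function of $\mathfrak f-\mathbb E[\mathfrak f]$. The inverse function theorem gives $\eta_\varepsilon=\varepsilon C^{-1}\delta+O(\varepsilon^2)$ with $\nabla\Psi(\eta_\varepsilon)=\varepsilon\delta$. An exponential tilt that meets the constraints is optimal [4], and its divergence is

$$\varepsilon\,\eta_\varepsilon\cdot\delta-\Psi(\eta_\varepsilon)=\tfrac12\varepsilon^2\,\delta^\intercal C^{-1}\delta+O(\varepsilon^3).$$

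This proves (2). The two inequalities follow by inserting into (2) the bound $\mathbb V(F+A)\ge(1-\rho)(\mathbb V(F)+\mathbb V(A))$ and the bound (1), respectively.

For bounded scalar $F,A$ with unit variances and correlation $r$, the directions $(1,-1)$ and $(0,1)$ give the ratios $1/(1-r)$ and $1/(1-r^2)$. Letting $r\to\rho$ proves optimality. ∎

The factor $\frac12$ is missing from the expansion in [7, Theorems 4.2 and 4.3]. It cancels in all our ratios.

### 2.2. Upper Bound

**Theorem 2.5 (Upper Bound).** *Let Assumption 2.1 hold. Suppose there are $K,J\ge1$ such that, for all $\varphi\in C_b^\infty$ and $0<r\le1$,*

$$|DP_r\varphi|^2\le K^2P_r|D\varphi|^2,\qquad|D\mathcal LP_r\varphi|^2\le\frac{K^2J^2}{r^2}\,P_r|D\varphi|^2.\tag{3}$$

*Then $\kappa\le120K^4J$.*

*Proof.* Define the seminorms $\|\varphi\|_t:=\mathbb E[|D\varphi(X_t)|^2]^{1/2}$, which are continuous on $C_b^1$. By (3),

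$$\|P_r\varphi\|_t\le K\|\varphi\|_{t+r},\qquad\|\mathcal LP_r\varphi\|_t\le\frac{KJ}r\|\varphi\|_{t+r}.\tag{4}$$

For $f,g\in C_b^\infty$ put

$$U_s:=\int_0^sP_rg\,dr,\qquad u_s:=P_sf+U_s,\qquad z(s):=\|u_s\|_{1-s}.$$

The martingale $u_{1-t}(X_t)+\int_0^tg(X_r)\,dr$ ends at $F+A$. Itô's formula and isometry, applied also with $f=0$, give

$$\mathbb V(F+A)=\int_0^1z(s)^2\,ds,\qquad\mathbb V(A)=\int_0^1\|U_s\|_{1-s}^2\,ds.\tag{5}$$

Since $g$ does not depend on time, $U_s=u_{s+a}-P_su_a$ for every $a\in[0,1-s]$. Hence

$$\|U_s\|_{1-s-a}\le z(s+a)+Kz(a).\tag{6}$$

Formula (5) requires the case $a=0$, but $z(0)$ is not controlled by $\mathbb V(F+A)$. We therefore split the time interval in half and average over small $a$.

For $0<s\le\frac12$ write $U_{2s}=U_s+P_sU_s$ and set $\ell:=s/J$. Integrating the $a$-derivative of $(\ell-a)P_{s-a}U_s$ gives

$$P_sU_s=\frac1\ell\int_0^\ell\big(P_{s-a}U_s+(\ell-a)\mathcal LP_{s-a}U_s\big)\,da.$$

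Since $J(\ell-a)\le s-a$, the bounds (4) yield

$$\|P_sU_s\|_{1-2s}\le\frac{2K}\ell\int_0^\ell\|U_s\|_{1-s-a}\,da.$$

We apply (6) inside the integral, and with $a=s$ to the term $U_s$, to obtain

$$\|U_{2s}\|_{1-2s}\le z(2s)+Kz(s)+2K\int_0^1z\Big(s+\frac{ws}J\Big)dw+2K^2\int_0^1z\Big(\frac{ws}J\Big)dw.$$

Now take norms in $L^2((0,\frac12),2\,ds)$. By (5), the left-hand side has norm $\mathbb V(A)^{1/2}$. For $0<c\le2$, the function $s\mapsto z(cs)$ has norm at most $\sqrt{2/c}\;\mathbb V(F+A)^{1/2}$. Minkowski's inequality and $\int_0^1w^{-1/2}dw=2$ give

$$\mathbb V(A)^{1/2}\le\big(1+3\sqrt2\,K+4\sqrt2\,K^2\sqrt J\big)\,\mathbb V(F+A)^{1/2}.$$

As $(1+7\sqrt2)^2<120$, the claim follows from (1). ∎

For a Lévy process, let $I(t)\in[0,\infty]$ be the least constant such that

$$\big(\mathbb E[\mathcal L\varphi(X_t)]\big)^2\le I(t)\,\mathbb E[\varphi(X_t)^2]\qquad\text{for all }\varphi\in C_b^\infty.$$

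This is the Fisher information of $X_t$ about $t$; for a regular family of densities it equals $\int(\partial_tp_t)^2/p_t$. We set $J_X:=\sup_{0<t\le1}t\sqrt{I(t)}$.

**Corollary 2.6 (Lévy Processes).** *Every Lévy process satisfies $\kappa\le120\max\{1,J_X\}$, and hence $R\le240\max\{1,J_X\}$.*

*Proof.* For $\chi\in C_b^\infty$, Jensen's inequality gives $(P_r\chi)^2\le P_r(\chi^2)$, and translation invariance gives $(\mathcal LP_r\chi)^2\le I(r)P_r(\chi^2)$. Each component of $D$ is a directional derivative or a difference operator, so it commutes with $P_r$ and $\mathcal L$. Applying the two inequalities to the components of $D\varphi$ and integrating gives (3) with $K=1$ and $J=\max\{1,J_X\}$. ∎

We call $Z$ a *score* at time $t$ if $\mathbb E[\mathcal L\varphi(X_t)]=\mathbb E[\varphi(X_t)Z]$ for all $\varphi\in C_b^\infty$. Scores are centred, and by the Riesz representation theorem $I(t)$ is the least second moment of a score. For a sum of independent Lévy processes, conditioning shows that the sum of their scores is a score. Thus $I$ is subadditive over independent summands, and in particular over independent coordinates.

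### 2.3. Lower Bound

Let $\kappa_N$ be the constant of the $\mathbb R^{nN}$-valued process formed by $N$ independent copies of $X$.

**Theorem 2.7 (Independent Copies).** *Let Assumption 2.1 hold. Suppose that $\psi\in C_b^\infty$ and $c>0$ satisfy*

$$\mathbb E[\psi(X_1)]=0<\mathbb V(\psi(X_1)),\qquad\mathbb E[\psi(X_t)]\le-c(1-t)\quad\text{for }t\in[0,1].$$

*Then $\kappa_N\ge c'\sqrt N$ for some $c'>0$ and all $N\ge2$. Such a $\psi$ exists for every non-deterministic Lévy process. If that process also has $J_X<\infty$, then $\kappa_N$ has exact order $\sqrt N$.*

*Proof.* Put $h:=1+\psi/\sqrt N$ and $G(x_1,\dots,x_N):=\prod_ih(x_i)$. Take $f=G$ and $g=-\mathcal L_NG$, where $\mathcal L_N$ is the generator of the $N$ copies. Then

$$\mathbb V(F)=\big(1+\mathbb V(\psi(X_1))/N\big)^N-1\ge\mathbb V(\psi(X_1)).$$

By Itô's formula, $F+A$ is the terminal value of a martingale, and

$$\mathbb V(F+A)=\int_0^1\mathbb E\big[|D\psi(X_t)|^2\big]\;\mathbb E\big[h(X_t)^2\big]^{N-1}dt.$$

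We have $\mathbb E[h(X_t)^2]\le\exp\big(\|\psi\|_\infty^2/N-2c(1-t)/\sqrt N\big)$ and $2(N-1)\ge N$. Moreover, $|D\psi|$ is bounded by Assumption 2.1. Thus

$$\mathbb V(F+A)\le\frac{\|D\psi\|_\infty^2\,e^{\|\psi\|_\infty^2}}{c\sqrt N},$$

and (1) gives the lower bound.

Now let $X$ be a non-deterministic Lévy process, and write $\mathbb E[e^{i\xi\cdot(X_t-x_0)}]=e^{-at+ibt}$. Some coordinate of $X_1$ has infinite support. We can therefore choose a small $\xi$ such that $|b|<\pi/2$ and $\cos(\xi\cdot(X_1-x_0))$ is not constant. The latter forces $a>0$. The function $\psi(x):=e^{-a}\cos b-\cos(\xi\cdot(x-x_0))$ is centred at time $1$ and satisfies

$$\mathbb E[\psi(X_t)]\le(e^{-a}-e^{-at})\cos b\le-ae^{-a}(1-t)\cos b.$$

Finally, subadditivity of $I$ and Corollary 2.6 give $\kappa_N\le120\max\{1,J_X\sqrt N\}$. ∎

## 3. Examples of Reference Processes

We first check the hypotheses of Section 2.2 for several standard models. We then give a process for which no uniform bound exists, and finally determine the Brownian constant up to a bounded error.

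### 3.1. Lévy Processes

**Proposition 3.1 (Fisher Information).**

1. *If $X_t=x_0+\sigma(W_t+\theta t)+C_t$, with $C$ an independent compound Poisson process of rate $\lambda$, then $J_X^2\le m/2+|\theta|^2+\lambda$.*
2. *If $X_t=x_0+\theta G_t+\sigma W_{G_t}$, with $G$ an independent gamma process such that $G_t$ has shape parameter $at$, then $J_X^2\le1+a$ in every dimension.*
3. *Every Lévy process with invertible Gaussian covariance has $J_X<\infty$.*

*Proof.* For the first claim, let $N_t$ count the jumps. Differentiating the law of $(W_t+\theta t,N_t)$ in $t$ gives the score

$$Z=\frac{|W_t|^2-mt}{2t^2}+\frac{\theta\cdot W_t}t+\frac{N_t-\lambda t}t,\qquad t^2\,\mathbb E[Z^2]=\frac m2+t|\theta|^2+t\lambda.\tag{7}$$

For the second, differentiating the gamma density gives the score $a(\log G_t-\mathbb E[\log G_t])$. Its variance is $a^2\sum_{k\ge0}(at+k)^{-2}\le t^{-2}+a/t$.

For the third, make the Gaussian covariance the identity by a linear change of variables. Let $b$ be the drift for truncation at $|z|=1$, and put $M:=\int(1\wedge|z|^2)\,\nu(dz)$. Fix $t\le1$ and split $\mathcal L=\mathcal L'+\mathcal L''$, where

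$$\mathcal L''\varphi(x):=\int_{|z|\le\sqrt t}\big(\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x)\big)\,\nu(dz).$$

The operator $\mathcal L'$ generates an independent summand of $X$ of the first type, with $|\theta|\le|b|+M/\sqrt t$ and $\lambda\le M/t$. For $\mathcal L''$, the Cameron-Martin formula gives

$$\mathbb E[\mathcal L''\varphi(X_t)]=\int_{|z|\le\sqrt t}\mathbb E\Big[\varphi(X_t)\Big(e^{z\cdot W_t/t-|z|^2/(2t)}-1-\frac{z\cdot W_t}t\Big)\Big]\,\nu(dz).$$

The weight has second moment $e^{|z|^2/t}-1-|z|^2/t\le|z|^4/t^2$. Together with (7), this gives $J_X\le\big(n/2+(|b|+M)^2+M\big)^{1/2}+M$. ∎

### 3.2. Elliptic Diffusions

**Proposition 3.2 (Diffusions).** *If $\gamma=0$, the coefficients $\alpha,\sigma$ are in $C_b^\infty$, and $\sigma\sigma^\intercal$ is uniformly positive definite, then $\kappa<\infty$.*

*Proof.* Let $X_r^x$ be the stochastic flow. We use the following form of Malliavin integration by parts [10], valid under these hypotheses. For a multi-index $\beta$ and a polynomial $G$ in the $x$-derivatives of $X_r^x$, there is a variable $H$ such that

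$$\mathbb E[\partial^\beta\chi(X_r^x)\,G]=\mathbb E[\chi(X_r^x)\,H]\quad\text{for all }\chi\in C_b^\infty,\qquad\mathbb E[H^2]\le Cr^{-|\beta|},$$

uniformly in $x$ and $r\le1$.

A derivative of $P_r\varphi$ of order $k\in\{1,2,3\}$ is a finite sum of such expectations, with $\chi=\partial_j\varphi$ and $|\beta|\le k-1$. Its square is therefore at most $Cr^{1-k}P_r|\nabla\varphi|^2$. Since $|D\varphi|$ and $|\nabla\varphi|$ are comparable, (3) holds and Theorem 2.5 applies. ∎

### 3.3. A Compensated Poisson Process

The Lipschitz and growth conditions of [7] do not by themselves give a uniform bound. Let $X_t=N_t-t/2$, where $N$ is a Poisson process of rate $\frac12$. On $[0,1]$ the state reveals the time exactly, since $N_t=\lceil X_t\rceil$ and $t=2(\lceil X_t\rceil-X_t)$. Hence $h^{-1}\int_{1-h}^1N_t\,dt$ is a running cost. As $h\downarrow0$ it converges in $L^2$ to the terminal cost $N_1$, so $\rho=1$ and $R=\infty$.

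### 3.4. Brownian Motion

**Theorem 3.3 (Sharp Brownian Constant).** *For standard Brownian motion in $\mathbb R^n$ and every $n\ge1$,*

$$\tfrac12\sqrt n\le\kappa\le\tfrac12\sqrt n+10.$$

*Consequently, $\sqrt n-1\le R\le\sqrt n+20$ and $\rho=1-n^{-1/2}+O(n^{-1})$.*

The proof uses a trace inequality in which the derivative is needed only up to an additive constant.

**Lemma 3.4.** *Let $b$ be a $C^1$ map from $[0,1]$ to a Euclidean space, $e$ a vector, and $k\ge1$. Define $x,r\ge0$ by*

$$x^2=k\int_0^1t^{k-1}|b|^2\,dt,\qquad r^2=\frac1k\int_0^1t^{k+1}|b'-e|^2\,dt.$$

*Then $|b(1)|^2\le9x^2+2xr$.*

*Proof.* Write $b=p+c$, where $p$ is the projection of $b$ onto the affine maps in $L^2(kt^{k-1}dt)$. Let $y\le x$ be the norm of $c$. The measure $kt^{k-1}dt$ has mean $k/(k+1)$ and variance $k/((k+1)^2(k+2))$, so

$$|p(1)|^2\le\Big(1+\frac{k+2}k\Big)(x^2-y^2)\le4(x-y)(x+y).$$

Orthogonality gives $\int_0^1t^kc\,dt=0$, and $c'$ differs from $b'-e$ by a constant. Therefore

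$$|c(1)|^2=\int_0^1\big(t^k|c|^2\big)'\,dt=y^2+2\int_0^1t^k\langle c,b'-e\rangle\,dt\le y(y+2r).$$

By the Cauchy-Schwarz inequality,

$$|b(1)|^2\le\big((x-y)+y\big)\big(4(x+y)+y+2r\big)\le9x^2+2xr.\qquad∎$$

*Proof of Theorem 3.3.* We begin with the upper bound. Give polynomials on $\mathbb R^n$ the inner product in which distinct monomials are orthogonal and $\langle x^\beta,x^\beta\rangle=\beta!$. Let $[\varphi]_k$ be the homogeneous part of degree $k$ of the Taylor series of $\varphi$ at $0$. For trigonometric polynomials $\varphi,\chi$,

$$\operatorname{Cov}(\varphi(W_s),\chi(W_t))=\sum_{k\ge1}(s\wedge t)^k\big\langle[P_s\varphi]_k,[P_t\chi]_k\big\rangle.$$

This follows by bilinearity, since for $\varphi=e^{i\xi\cdot x}$ and $\chi=e^{i\eta\cdot x}$ both sides equal $e^{-s|\xi|^2/2-t|\eta|^2/2}\big(e^{-(s\wedge t)\xi\cdot\eta}-1\big)$.

For real trigonometric polynomials $f,g$ put

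$$b_k(t):=[P_1f]_k+\int_t^1[P_sg]_k\,ds,\qquad x_k^2:=k\int_0^1t^{k-1}|b_k(t)|^2\,dt.$$

Writing $(s\wedge t)^k=\int_0^{s\wedge t}kr^{k-1}dr$, we obtain

$$\mathbb V(F+A)=\sum_{k\ge1}x_k^2,\qquad\mathbb V(F)=\sum_{k\ge1}|b_k(1)|^2.$$

The heat equation gives $\partial_s[P_sg]_k=\frac12\Delta[P_sg]_{k+2}$. Hence $b_k'-\frac12\Delta b_{k+2}$ does not depend on $t$.

Let $d_k$ be the squared operator norm of $\Delta$ on homogeneous polynomials of degree $k$. The adjoint of $\Delta$ is multiplication by $|x|^2$, and $\Delta(|x|^2p)=|x|^2\Delta p+(2n+4k)p$ in degree $k$. Thus $d_{k+2}=d_k+2n+4k$ with $d_0=d_1=0$. This gives $d_k=k(k+n-2)$ for even $k$ and $d_k=(k-1)(k+n-1)$ for odd $k$. Lemma 3.4 now yields

$$\mathbb V(F)\le9\sum_{k\ge1}x_k^2+2\sum_{k\ge1}\beta_kx_kx_{k+2},\qquad\beta_k^2:=\frac{d_{k+2}}{4k(k+2)}.\tag{8}$$

Put $\Lambda:=\frac12\sqrt{n+4}$. We choose $\lambda_k,\lambda_k'\ge0$ with $\beta_k^2\le\lambda_k\lambda'_{k+2}$ and $\lambda_k+\lambda_k'\le\Lambda$, as follows.

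- For odd $k$ we have $\beta_k^2=\frac{(k+1)(k+n+1)}{4k(k+2)}$. With $\omega:=\sqrt{n+1}$, take $\lambda_k=\frac{k+\omega^2}{2\omega k}$ and $\lambda_k'=\frac{\omega(k-1)}{2k}$. Then $\lambda_k\lambda'_{k+2}=\beta_k^2$ and $\lambda_k+\lambda_k'=\frac12(\omega+\omega^{-1})\le\Lambda$.
- For even $k$ we have $\beta_k^2=\frac{k+n}{4k}$. This is at most $\Lambda^2/2$ for $k=2$, and at most $\Lambda^2/4$ for $k\ge4$. Take $\lambda_2=\Lambda$, $\lambda_2'=0$, and $\lambda_k=\lambda_k'=\Lambda/2$ for $k\ge4$.

Since $2\beta_kx_kx_{k+2}\le\lambda_kx_k^2+\lambda'_{k+2}x_{k+2}^2$, inequality (8) gives $\kappa\le9+\Lambda\le10+\frac12\sqrt n$.

The lower bound is trivial for $n\le4$. For $n\ge5$ put $a:=2/\sqrt n<1$, and take

$$f(x)=x_1e^{a|x|^2/4},\qquad g=-\tfrac12\Delta f.$$

These costs satisfy Definition 2.3, and $F+A=\int_0^1\nabla f(W_t)\cdot dW_t$. With $w_t:=(1-at)^{-1}$, Gaussian integration gives

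$$\mathbb V(F)=w_1^{n/2+1},\qquad\mathbb E\big[|\nabla f(W_t)|^2\big]=w_t^{n/2+1}+\tfrac14a^2(n+2)\,t^2w_t^{n/2+2}.$$

Using $t^2\le1$ and $\int_0^1w_t^{j+1}dt\le w_1^j/(aj)$, we conclude that

$$\frac{\mathbb V(F+A)}{\mathbb V(F)}\le\frac2{an}+\frac a2=\frac2{\sqrt n}.\qquad∎$$

## 4. Perturbations of Fixed Size

The upper bounds above concern $\varepsilon\to0$, and they cannot hold for all perturbations. For example, a real Brownian motion can be made to spend no time above $1$, or to end above $2$ with probability $\frac12$, each at finite divergence, but it cannot do both.

The Brownian lower bound does persist, even for two indicator constraints. Let $W$ be standard in $\mathbb R^n$ and put

$$v:=\sqrt{n/2},\qquad Y_t:=\frac{|W_t|^2-n}{2v},\qquad\tau:=v\int_0^1\mathbf 1_{\{Y_t>0\}}\,dt.$$

Thus $Y_1$ is the standardised squared radius, and $\tau$ is the rescaled time spent beyond the barrier $|x|=\sqrt n$. Both have non-degenerate limit laws, as the proof below shows. For fixed $q,s>0$ and $p\in(0,1)$, we impose the VaR and barrier-time constraints

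$$\mathbb Q(Y_1>q)=p,\qquad\mathbb E^{\mathbb Q}[\tau]=s.\tag{9}$$

**Theorem 4.1 (VaR and Barrier Constraints).** *Let $H_n$ be the infimum of $D_{KL}(\mathbb Q\,\|\,\mathbb P)$ subject to (9). As $n\to\infty$, either constraint alone can be met with divergence $O(1)$. If $s>pq$, then $H_n=O(1)$. If $s<pq$, then*

$$H_n=\big(1+o(1)\big)\,\frac{(pq-s)^2}{4s}\,\sqrt{\frac n2}.$$

*Proof.* By Itô's formula, $Y_t=v(t-1)+M_t$, where $M$ is a martingale with $M_0=0$,

$$d\langle M\rangle_t=2(1+Y_t/v)\,dt,\qquad\mathbb E[(M_1-M_t)^2]=1-t^2.$$

*Lower bound.* Let $s<pq$, $\ell>0$ and $0<\eta<q$. Choose $\varphi\in C^2$ that vanishes on $(-\infty,0]$, is constant on $[q,\infty)$, and satisfies $0\le\varphi'\le1$ and $\varphi(q)\ge q-\eta$. The stochastic exponential of $\ell v\int\varphi'(Y)\,dM$ at time $1$ equals $e^\Xi$, where

$$\Xi=\ell v\,\varphi(Y_1)-\int_0^1\Big(\ell v^2\varphi'(Y_t)+(1+Y_t/v)\big(\ell v\,\varphi''(Y_t)+\ell^2v^2\varphi'(Y_t)^2\big)\Big)dt.$$

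The integrand vanishes unless $0<Y_t<q$, and it is at most $v^2(\ell+\ell^2+O(1/v))$. The variable $\Xi$ is bounded and $\mathbb E[e^\Xi]\le1$. For any $\mathbb Q$ satisfying (9), the Gibbs variational inequality therefore gives

$$D_{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb E^{\mathbb Q}[\Xi]\ge v\big(\ell p(q-\eta)-(\ell+\ell^2)s\big)-O(1).$$

Take $\ell=(pq-s)/(2s)$, let $n\to\infty$, and then let $\eta\downarrow0$. This yields $\liminf H_n/v\ge(pq-s)^2/(4s)$.

*Behaviour under $\mathbb P$.* Put $t_n:=1-v^{-1/2}$. By Doob's inequality, $Y<0$ on $[0,t_n]$ with probability tending to one, and $\sup_{t\ge t_n}|M_t-M_1|\to0$ in probability. Also $Y_1\Rightarrow N(0,1)$ by the central limit theorem. It follows that $\mathbb P(\tau=0)\to\frac12$. For fixed $a\ge0$ and $t_0:=1-a/v$, it also follows that

$$Y_{t_0}\Rightarrow N(-a,1),\qquad v\int_0^{t_0}\mathbf 1_{\{Y_t>0\}}\,dt-Y_{t_0}^+\to0\quad\text{in probability}.\tag{10}$$

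For $a,\eta>0$ define $E(a,\eta):=\{Y_1>q,\ a<\tau<a+\eta\}$. By (10) with $t_0=1$, we have $\liminf\mathbb P(E(a,\eta))>0$ whenever $a>q$.

*Fast crossings.* For $0<a<q$ we claim that

$$\limsup_{n\to\infty}\frac1v\log\frac1{\mathbb P(E(a,\eta))}\le\frac{(q-a)^2}{4a}.\tag{11}$$

Put $c:=(q-a)/(2a)$. Let $\tilde{\mathbb P}$ agree with $\mathbb P$ up to $t_0=1-a/v$, and let $dW_t=cW_t\,dt+dB_t$ afterwards, with $B$ a $\tilde{\mathbb P}$-Brownian motion. This measure is equivalent to $\mathbb P$. On $[t_0,1]$,

$$dY_t=\Big(\frac{qv}a+2cY_t\Big)dt+\frac1v\,W_t\cdot dB_t,\qquad\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=c\int_{t_0}^1W_t\cdot dB_t+\frac{c^2}2\int_{t_0}^1|W_t|^2\,dt.$$

Condition on $\{\eta/3<Y_{t_0}<2\eta/3\}$, whose probability has a positive limit. Stop $Y$ at the first time after $t_0$ at which $|Y|$ reaches $q+\eta+1$. Until then $|W_t|^2=2v^2+O(v)$, so both $2c\int Y\,dt$ and the bracket of $Y$ are $O(1/v)$. Hence

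$$Y_t=Y_{t_0}+\frac{qv}a(t-t_0)+o(1),$$

uniformly in $t$ and in $\tilde{\mathbb P}$-probability. In particular, the stopping occurs before time $1$ with vanishing probability. Together with (10), this gives

$$Y_1=Y_{t_0}+q+o(1),\qquad\tau=Y_{t_0}+a+o(1),\qquad\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\big(c^2a+o(1)\big)v.$$

So for every $\epsilon>0$, the part of $E(a,\eta)$ on which $d\mathbb P/d\tilde{\mathbb P}\ge e^{-(c^2a+\epsilon)v}$ has $\tilde{\mathbb P}$-probability bounded away from zero for large $n$. Since $c^2a=(q-a)^2/(4a)$, this proves (11).

*Upper bound.* Put $a:=s/p$, take $0<\eta<a$, and let $E_-:=E(a-\eta,\eta)$ and $E_+:=E(a,\eta)$. Since $\tau<a$ on $E_-$ and $\tau>a$ on $E_+$, some mixture $\mathbb Q'$ of the two measures $\mathbb P(\,\cdot\mid E_\pm)$ has $\mathbb E^{\mathbb Q'}[\tau]=a$. On $\{\tau=0\}$ we have $Y_1\le0$. Thus

$$\mathbb Q:=p\,\mathbb Q'+(1-p)\,\mathbb P(\,\cdot\mid\tau=0)$$

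satisfies (9). By convexity of the KL-divergence,

$$H_n\le p\max_\pm\log\frac1{\mathbb P(E_\pm)}+O(1).$$

If $s>pq$, we choose $\eta<a-q$ and obtain $H_n=O(1)$. If $s<pq$, we apply (11) and let $\eta\downarrow0$ to obtain

$$\limsup_{n\to\infty}\frac{H_n}v\le\frac{p(q-a)^2}{4a}=\frac{(pq-s)^2}{4s}.$$

Finally, either constraint alone can be completed to a pair with $s>pq$, by taking $s$ large or $p$ small. It can therefore be met with divergence $O(1)$. ∎
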